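# Subgradients of Distance Functions at Out-of-Set Points without Well-Posedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Nam estimated the limiting subgradients of the distance to a fixed or moving set, at a point outside the set, by subgradients and normals at *intermediate points* between that point and its projections. Their estimates assume that the best approximation problem is well posed. We determine when this assumption can be removed. For a closed-graph mapping into a reflexive, compactly locally uniformly rotund space, the estimates hold with no further assumption for every subgradient whose component in the dual of that space has norm one. No other range space has this property. When the parameter space is finite-dimensional, we obtain an exact formula for these subgradients. In an arbitrary Banach space we characterize the individual functionals for which the subgradient estimate holds for all closed sets. We also characterize the spaces in which the full estimates hold for all weakly closed mappings, and those in which they hold for all weakly closed sets. The latter include every uniformly smooth space, with or without the Kadec property.

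*2020 Mathematics Subject Classification:* 49J52, 41A65, 46B20.

*Key words and phrases:* Distance functions, Limiting subgradients, Intermediate points, Well-posedness, Geometry of Banach spaces.

## 1. Introduction

Let $\Omega$ be a nonempty closed subset of a Banach space $X$. The *standard distance function*

$$d(x;\Omega):=\inf_{w\in\Omega}\|x-w\| \tag{1.1}$$

is Lipschitz continuous but as a rule nonsmooth. Its subgradients at a point $\bar x\notin\Omega$ are usually estimated through the set $\Pi(\bar x;\Omega)$ of nearest points, or *projections*. The same approach applies to the *general distance function*

$$\rho(z,x):=d(x;F(z)) \tag{1.2}$$

of a closed-graph mapping $F\colon Z\rightrightarrows X$, which need not be lower semicontinuous (l.s.c.). We regard (1.1) as the case $Z=\{0\}$ of (1.2).

Fix $(\bar z,\bar x)$ with $0<r:=\rho(\bar z,\bar x)<\infty$, and put

$$\Pi:=\Pi(\bar x;F(\bar z)),\qquad x_t(\omega):=t\omega+(1-t)\bar x,\qquad F_s(z):=\{x\mid\rho(z,x)\le s\}.$$

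Mordukhovich and Nam [14, Theorems 3.7 and 3.8] proved for each $t\in(0,1]$ the *intermediate estimates*

$$\partial\rho(\bar z,\bar x)\subset\bigcup_{\omega\in\Pi}\partial\rho(\bar z,x_t(\omega)), \tag{1.3}$$

$$\partial\rho(\bar z,\bar x)\subset\bigcup_{\omega\in\Pi}N\big((\bar z,x_t(\omega));\operatorname{gph}F_{(1-t)r}\big). \tag{1.4}$$

We omit their bound $\|x^*\|\le1$, which every $(z^*,x^*)\in\partial\rho(\bar z,\bar x)$ satisfies. For (1.4) they require $\operatorname{gph}F_{(1-t)r}$ to be closed. For both estimates they require the following *well-posedness* condition.

**(W)** Whenever $\varepsilon_k\downarrow0$, $(z_k,x_k)\to(\bar z,\bar x)$, $\rho(z_k,x_k)\to r$ and $\widehat\partial_{\varepsilon_k}\rho(z_k,x_k)\ne\emptyset$, some sequence $w_k\in\Pi(x_k;F(z_k))$ has a convergent subsequence.

Estimates of projection type go back to [13]. They were later extended to minimal time functions, perturbed distance functions and infimal convolutions [7, 8, 11, 15, 16]. To our knowledge, for general nonconvex sets these extensions retain a well-posedness or compactness hypothesis. The closest result without one is [14, Theorem 6.1]. It gives (1.4) for $t=1$ and for subgradients with $\|x^*\|=1$, provided that $X$ is Hilbert, $Z$ is Asplund and $\rho$ is l.s.c.

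Condition (W) is restrictive. For example, it fails at the center of the unit sphere of every infinite-dimensional $L^p$ with $1<p<\infty$. This paper identifies what remains true without it. The main results are as follows.

- If $\rho$ is l.s.c., or if $X$ is reflexive and Kadec, then a subgradient $(z^*,x^*)$ satisfies (1.3) and (1.4) whenever $x^*$ is *localizing*. This property involves only $x^*$ and the norm of $X$. One projection serves for all $t$, and the enlargements need not have closed graphs. For every other $x^*$ in the dual ball, (1.3) with $t<1$ fails for some closed set.
- All unit functionals are localizing exactly when $X$ is reflexive and compactly locally uniformly rotund. In such spaces the estimates for $\|x^*\|=1$ hold for every closed-graph $F$ and every Banach space $Z$. They yield an exact formula if, for instance, $\dim Z<\infty$.
- For weakly closed data we characterize the spaces in which *all* subgradients satisfy the estimates. Moving sets require reflexivity and the Kadec property. Fixed sets require strictly less, and for them (1.4) holds in strictly more spaces than (1.3) with $t<1$.

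Section 2 collects the tools and introduces localizing functionals. Section 3 contains the estimates and exact formulas, and Section 4 shows that the localizing property is necessary. Weakly closed data are treated in Section 5. Section 6 gives applications to the existence of projections and to the exact range of (1.3).

All spaces are real Banach spaces, $X\ne\{0\}$, and $Z\times X$ carries the sum norm. The unit ball and sphere of $X$ are $\mathbb B$ and $S$, and those of $X^*$ are $\mathbb B^*$ and $S^*$. For $u\neq0$ we put $J(u):=\{x^*\in S^*\mid\langle x^*,u\rangle=\|u\|\}$. We write $\Omega_s:=\{x\mid d(x;\Omega)\le s\}$, and $\iota_\Theta$ denotes the indicator function of $\Theta$. Throughout, $F$ has closed graph and $0<r<\infty$.

## 2. Preliminaries

We use the constructions of [12]. For a function $f$ finite at $p$ and $\varepsilon\ge0$, put

$$\widehat\partial_\varepsilon f(p):=\Big\{p^*\ \Big|\ \liminf_{q\to p}\frac{f(q)-f(p)-\langle p^*,q-p\rangle}{\|q-p\|}\ge-\varepsilon\Big\},\qquad\widehat\partial f:=\widehat\partial_0f.$$

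The *limiting subdifferential* $\partial f(p)$ consists of all $p^*$ that admit a *generating sequence*

$$\varepsilon_k\to0,\quad p_k\to p,\quad f(p_k)\to f(p),\quad p_k^*\in\widehat\partial_{\varepsilon_k}f(p_k),\quad p_k^*\xrightarrow{w^*}p^*.$$

Normals are defined by $\widehat N_\varepsilon(\cdot;\Theta):=\widehat\partial_\varepsilon\iota_\Theta$ and $N(\cdot;\Theta):=\partial\iota_\Theta$. For convex data, $\partial$ and $N$ agree with the constructions of convex analysis.

We need the following known facts.

**(F1)** *Ekeland's principle* [3]. Let $f$ be l.s.c. on a complete metric space, with $f(p)\le\inf f+\gamma^2<\infty$ and $\gamma>0$. Then there is $q$ within distance $\gamma$ of $p$ such that $f(q)\le f(p)$ and $q$ minimizes $f+\gamma\operatorname{dist}(\cdot,q)$.

**(F2)** *The Borwein–Preiss principle* [3, Theorem 2.5.3]. Let $f$ be l.s.c. on a Banach space with norm $|\cdot|$. Let $f(p)<\inf f+\gamma<\infty$ and $\lambda>0$. Then there are points $q$ and $v_1=p,v_2,\dots$, and weights $\mu_i>0$ with sum one, such that $|v_i-q|\le\lambda$, $f(q)\le f(p)$, and $q$ minimizes $f+\gamma\lambda^{-2}\sum_i\mu_i|\cdot-v_i|^2$.

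**(F3)** *The sum rule* [12, Theorem 2.33]. Let $X$ be reflexive, $f$ l.s.c. and $g$ Lipschitz. If $f+g$ has a finite minimum at $x$, then $0\in\partial f(x)+\partial g(x)$.

**(F4)** *The Bishop–Phelps–Bollobás theorem* [1]. If $u_k\in S$, $x_k^*\in S^*$ and $\langle x_k^*,u_k\rangle\to1$, then both sequences can be changed by norm null sequences so that $u_k\in S$ and $x_k^*\in J(u_k)$.

**(F5)** A space on which every functional attains its norm is reflexive (James). The dual sphere of an infinite-dimensional space contains a weak\* null sequence (Josefson–Nissenzweig). Every reflexive space has an equivalent Fréchet smooth norm. See [4, 5].

The space $X$ is *Kadec* if every sequence in $S$ that converges weakly to a point of $S$ converges in norm. A point $u\in S$ is a *CLUR point* if every sequence $u_k\in S$ with $\|u+u_k\|\to2$ has a convergent subsequence. If all points of $S$ are CLUR points, $X$ is *compactly locally uniformly rotund* (CLUR); cf. [18].

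Finite-dimensional spaces and locally uniformly convex spaces are CLUR. Every CLUR space is Kadec, because $u_k\xrightarrow{w}u$ in $S$ implies $\|u+u_k\|\to2$.

**Definition 2.1.** (Localizing functionals). A functional $x^*\in\mathbb B^*$ is *localizing* if the relations

$$u_k\in S,\qquad x_k^*\in S^*,\qquad x_k^*\xrightarrow{w^*}x^*,\qquad\langle x_k^*,u_k\rangle\to1 \tag{2.1}$$

always imply that $\{u_k\}$ has a norm convergent subsequence.

**Proposition 2.2.** (Localizing functionals and the geometry of the norm).

(i) *If $u\in S$ is a CLUR point, then every $x^*\in J(u)$ is localizing.*

(ii) *All functionals in $S^*$ are localizing if and only if $X$ is reflexive and CLUR.*

(iii) *If $\dim X=\infty$, then no functional of norm less than one is localizing.*

*Proof.* Under (2.1) with $x^*\in J(u)$ we have $\|u+u_k\|\ge\langle x_k^*,u+u_k\rangle\to2$. This proves (i). It also proves the "if" part of (ii), since functionals on a reflexive space attain their norms.

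Suppose that all unit functionals are localizing. Taking $x_k^*\equiv x^*$ in (2.1) shows that each of them attains its norm, so $X$ is reflexive. Let $u,u_k\in S$ with $\|u+u_k\|\to2$, and choose $x_k^*\in J(u+u_k)$. Then $\langle x_k^*,u\rangle\to1$ and $\langle x_k^*,u_k\rangle\to1$. A subsequence of $\{x_k^*\}$ converges weakly to an element of $J(u)\subset S^*$. Hence $\{u_k\}$ has a convergent subsequence, and (ii) follows.

For (iii), let $\|x^*\|<1$ and take a weak\* null sequence $y_k^*\in S^*$. Choose $s_k\in[0,2]$ with $x_k^*:=x^*+s_ky_k^*\in S^*$, and then $u_k$ satisfying (2.1). A cluster point $u\in S$ of $\{u_k\}$ would satisfy $\langle x^*,u\rangle=1$, which is impossible. ■

## 3. Upper Estimates and Exact Formulas via Intermediate Points

In this section we move subgradients along segments that end at exact or approximate projections. Part (i) of the first lemma is the shift argument of [14, Proposition 3.2]; see also [16, Theorem 4.6]. Part (ii) adapts the use of Ekeland's principle at approximate projections in [13].

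**Lemma 3.1.** (Shifts of $\varepsilon$-subgradients). *Let $p_0=(z_0,x_0)$, $0<r_0:=\rho(p_0)<\infty$, and $p^*=(z^*,x^*)\in\widehat\partial_\varepsilon\rho(p_0)$. For $w\in F(z_0)$ put*

$$u:=\frac{x_0-w}{\|x_0-w\|},\qquad q_s:=(z_0,w+su),\quad0\le s\le r_0.$$

*Then $\|x^*\|\le1+\varepsilon$, and the following assertions hold.*

(i) *If $w\in\Pi(x_0;F(z_0))$, then $\langle x^*,u\rangle\ge1-\varepsilon$, and for all $s\in[0,r_0]$*

$$\rho(q_s)=s,\qquad p^*\in\widehat\partial_\varepsilon\rho(q_s)\cap\widehat N_\varepsilon(q_s;\operatorname{gph}F_s).$$

(ii) *Let $\rho$ be l.s.c. and $\eta>0$. Then $w\in F(z_0)$ can be chosen so that $\|x_0-w\|\le r_0+\eta$, $\langle x^*,u\rangle\ge1-\varepsilon-2\eta$, and for every $s\in[0,r_0]$ there are $q',q''$ within distance $\eta$ of $q_s$ with*

$$|\rho(q')-s|\le\eta,\qquad p^*\in\widehat\partial_{\varepsilon+2\eta}\rho(q')\cap\widehat N_{\varepsilon+2\eta}(q'';\operatorname{gph}F_s).$$

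*Proof.* The bound on $\|x^*\|$ holds because $\rho(z_0,\cdot)$ is $1$-Lipschitz. Given $\eta>0$, choose $\delta\in(0,r_0)$ such that

$$\rho(p_0+v)\ge r_0+\langle p^*,v\rangle-(\varepsilon+\eta)\|v\|\quad\text{for }\|v\|\le\delta. \tag{3.1}$$

Put $\ell:=\|x_0-w\|$. For $0<\gamma\le\delta$ and $v=(0,-\gamma u)$, the left side of (3.1) is at most $\ell-\gamma$. Hence

$$\langle x^*,u\rangle\ge1-\varepsilon-\eta-(\ell-r_0)/\gamma. \tag{3.2}$$

Clearly $\rho(q_s)\le s$. The points $p_0$ and $q_s$ differ by a vector of length $\ell-s$ in $X$, so (3.1) also gives

$$\rho(q_s+v)\ge s-(\ell-r_0)+\langle p^*,v\rangle-(\varepsilon+\eta)\|v\|\quad\text{for }\|v\|\le\delta. \tag{3.3}$$

Let $g$ be either $\rho$ or $s+\iota_{\operatorname{gph}F_s}$. In both cases $g\ge\rho$ and $g(q_s)\le s$, and so (3.3) holds with $g$ in place of $\rho$. If $\ell=r_0$, assertion (i) follows because $\eta$ is arbitrary.

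To prove (ii), choose $0<\gamma\le\min\{\eta,\delta/2\}$ with $\gamma^2+(\|p^*\|+\varepsilon+\eta)\gamma\le\eta$. Then choose $w$ with $\ell\le r_0+\gamma^2$. By (3.2), $\langle x^*,u\rangle\ge1-\varepsilon-2\eta$. For both choices of $g$, the function

$$\varphi(v):=g(q_s+v)-\langle p^*,v\rangle+(\varepsilon+\eta)\|v\|,\qquad\|v\|\le\delta,$$

is l.s.c., with $\varphi\ge s-\gamma^2$ and $\varphi(0)\le s$. By (F1) there is $v'$ with $\|v'\|\le\gamma<\delta$ and $\varphi(v')\le s$ that minimizes $\varphi+\gamma\|\cdot-v'\|$. It follows that

$$p^*\in\widehat\partial_{\varepsilon+\eta+\gamma}\,g(q_s+v'),\qquad|g(q_s+v')-s|\le\eta.$$

The two choices of $g$ give $q'$ and $q''$. ■

In reflexive Kadec spaces lower semicontinuity can be avoided. The next proof is a parametric version of the Borwein–Fitzpatrick proof [2] of Lau's theorem [9] on the dense existence of nearest points.

**Lemma 3.2.** (Generating sequences with exact projections). *Let $X$ be reflexive and Kadec. Then every $p^*\in\partial\rho(\bar z,\bar x)$ has a generating sequence whose base points $(z_k,x_k)$ satisfy $\Pi(x_k;F(z_k))\ne\emptyset$.*

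*Proof.* Let $\bar\rho$ be the l.s.c. hull of $\rho$. Take an equivalent Fréchet smooth norm $|\cdot|$ on $X$, and put $|(z,x)|^2:=\|z\|^2+|x|^2$. The function $\rho$ is still defined by the original norm.

Start from any generating sequence $(p_k,p_k^*)$, with $p_k^*=(z_k^*,x_k^*)$. There are positive numbers $\varepsilon_k\to0$ and $\delta_k$ such that $\delta_k(1+|p_k^*|)\to0$ and

$$\rho(p)\ge\rho(p_k)+\langle p_k^*,p-p_k\rangle-\varepsilon_k|p-p_k|\quad\text{for }|p-p_k|\le3\delta_k.$$

The right side is continuous, so it also bounds $\bar\rho$ from below on $D_k:=\{p\mid|p-p_k|\le2\delta_k\}$. Thus the l.s.c. function $f:=\bar\rho-\langle p_k^*,\cdot-p_k\rangle+\iota_{D_k}$ satisfies $f\ge\rho(p_k)-2\varepsilon_k\delta_k$ and $f(p_k)\le\rho(p_k)$.

Apply (F2) with $\gamma=3\varepsilon_k\delta_k$ and $\lambda=\delta_k$. We obtain $q_k\in\operatorname{int}D_k$ and

$$\Delta(p)=\frac{3\varepsilon_k}{\delta_k}\sum_i\mu_i|p-v_i|^2,\qquad|v_i-q_k|\le\delta_k,$$

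such that $|\bar\rho(q_k)-\rho(p_k)|\le(2\varepsilon_k+|p_k^*|)\delta_k$ and

$$\bar\rho(p)\ge\bar\rho(q_k)+\langle p_k^*,p-q_k\rangle-\Delta(p)+\Delta(q_k)\quad\text{for }p\in D_k. \tag{3.4}$$

In particular, $q_k\to(\bar z,\bar x)$ and $\bar\rho(q_k)\to r$. Moreover,

$$\Delta(p)-\Delta(q_k)\le6\varepsilon_k|p-q_k|+\frac{3\varepsilon_k}{\delta_k}|p-q_k|^2.$$

Hence $p_k^*\in\widehat\partial_{c\varepsilon_k}\bar\rho(q_k)$, where $c$ depends only on the two norms.

Fix $k$ so large that $m:=\bar\rho(q_k)>0$, and write $q_k=(a,b)$. We have $\Delta(z,x)=\Delta_1(z)+\Delta_2(x)$, where $\Delta_1$ is continuous. The function $\Delta_2$ is Fréchet differentiable, since its series of derivatives converges uniformly on bounded sets. Put $b^*:=x_k^*-\nabla\Delta_2(b)$.

By the definition of $\bar\rho$ and the Lipschitz continuity of $\rho$ in $x$, there are $a_n\to a$ and $w_n\in F(a_n)$ with $\ell_n:=\|b-w_n\|\to m$. Apply (3.4) at $(a_n,b+h)$. For small $h$ and large $n$ this gives

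$$\|b+h-w_n\|\ge m+\langle b^*,h\rangle-\theta(h)-\sigma_n,$$

where $\theta(h)=o(\|h\|)$ does not depend on $n$, and $\sigma_n\to0$ does not depend on $h$.

The left side is at most $\ell_n+\|h\|$, which yields $\|b^*\|\le1$. Next take $h=-\tau u_n$ with $u_n:=(b-w_n)/\ell_n$, so that the left side equals $\ell_n-\tau$. Letting $n\to\infty$ and then $\tau\downarrow0$, we get $\langle b^*,u_n\rangle\to1$.

A subsequence of $\{u_n\}$ converges weakly, necessarily to a point of $S$, and hence converges in norm. Along it $w_n\to w$, where $w\in F(a)$ and $\|b-w\|=m$. Therefore $\rho(q_k)=\bar\rho(q_k)$ and $w\in\Pi(b;F(a))$. Since $\rho\ge\bar\rho$, we also have $p_k^*\in\widehat\partial_{c\varepsilon_k}\rho(q_k)$. Thus $(q_k,p_k^*)$ is the required generating sequence. ■

For $\omega\in\Pi$, the triangle inequality gives $\rho(\bar z,x_t(\omega))=(1-t)r$. Define

$$\Lambda(\omega):=\big[Z^*\times J(\bar x-\omega)\big]\cap\bigcap_{0<t\le1}\Big[\partial\rho(\bar z,x_t(\omega))\cap N\big((\bar z,x_t(\omega));\operatorname{gph}F_{(1-t)r}\big)\Big].$$

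This set is contained in the right sides of (1.3) and (1.4) for every $t$.

**Proposition 3.3.** (Asymptotic projections associated with a subgradient). *Assume that $\rho$ is l.s.c., or that $X$ is reflexive and Kadec, or that* (W) *holds. Let $(z^*,x^*)\in\partial\rho(\bar z,\bar x)$. Then there are $z_k\to\bar z$, $w_k\in F(z_k)$ and $x_k^*\in S^*$ with the following properties.*

(i) *We have $\|\bar x-w_k\|\to r$, and* (2.1) *holds for $u_k:=(\bar x-w_k)/\|\bar x-w_k\|$.*

(ii) *Every norm cluster point $\omega$ of $\{w_k\}$ belongs to $\Pi$ and satisfies $(z^*,x^*)\in\Lambda(\omega)$.*

*Under* (W) *the sequence $\{w_k\}$ can be chosen convergent.*

*Proof.* Take a generating sequence with base points $(z_k,x_k)$. If $\rho$ is l.s.c., choose $w_k$ by Lemma 3.1(ii) with $\eta=1/k$. In the other two cases, Lemma 3.2 or (W) allows us to take $w_k\in\Pi(x_k;F(z_k))$ and to use Lemma 3.1(i). Under (W) we pass to a subsequence along which $w_k$ converges.

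In all cases $\|x_k-w_k\|\to r$. By Lemma 3.1, the $X^*$-components of the generating sequence have norms tending to one, and their values at $(x_k-w_k)/\|x_k-w_k\|$ tend to one. Normalizing these components and using $x_k\to\bar x$ gives (i).

Let $w_k\to\omega$ along a subsequence. Then $\omega\in F(\bar z)$ and $\|\bar x-\omega\|=r=\langle x^*,\bar x-\omega\rangle$. Thus $\omega\in\Pi$ and $x^*\in J(\bar x-\omega)$.

Fix $t\in(0,1]$ and put $s:=(1-t)r$. For large $k$ we have $s\le\rho(z_k,x_k)$, and the points $q_s$ of Lemma 3.1 converge along the subsequence to $(\bar z,x_t(\omega))$. The value of $\rho$ at this limit is $s$. Passing to the limit in the inclusions of that lemma proves (ii). ■

We can now prove the main result of this section.

**Theorem 3.4.** (Intermediate estimates without well-posedness). *Let $(z^*,x^*)\in\partial\rho(\bar z,\bar x)$. In each of the following cases there is $\omega\in\Pi$ with $(z^*,x^*)\in\Lambda(\omega)$:*

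(a) *$x^*$ is localizing, and either $\rho$ is l.s.c. or $X$ is reflexive and Kadec;*

(b) *$X$ is reflexive and CLUR, and $\|x^*\|=1$;*

(c) *condition* (W) *holds.*

*Proof.* Take the sequences of Proposition 3.3. In case (a), the sequence $\{u_k\}$ has a convergent subsequence, and hence so does $\{w_k\}$. Case (b) reduces to (a) by Proposition 2.2(ii), since CLUR spaces are Kadec. In case (c), $\{w_k\}$ converges. ■

Case (c) contains [14, Theorems 3.7 and 3.8], without the closedness assumption on the enlargements. For fixed sets it is close to the infimal convolution estimates of [16]. The main new content lies in (a) and (b). By Proposition 2.2(i), case (a) also applies in nonreflexive spaces when $\rho$ is l.s.c.: it suffices that $x^*\in J(u)$ for a single CLUR point $u$.

Under mild conditions the opposite inclusion holds as well.

**Theorem 3.5.** (Exact formulas via intermediate points). *Let $X$ be separable or reflexive. Assume either that $\dim Z<\infty$, or that $Z$ is separable or reflexive and $\rho$ is Lipschitz around $(\bar z,\bar x)$. Then $\Lambda(\omega)\subset\partial\rho(\bar z,\bar x)$ for all $\omega\in\Pi$. Consequently, if $X$ is reflexive and CLUR, then*

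$$\partial\rho(\bar z,\bar x)\cap(Z^*\times S^*)=\bigcup_{\omega\in\Pi}\Lambda(\omega), \tag{3.5}$$

*and if* (W) *holds, then*

$$\partial\rho(\bar z,\bar x)=\bigcup_{\omega\in\Pi}\Lambda(\omega). \tag{3.6}$$

*Proof.* Let $p^*\in\Lambda(\omega)$. For each $n$ there is a sequence $p_{nk}^*\in\widehat\partial_{1/n}\rho(q_{nk})$ converging weak\* to $p^*$ as $k\to\infty$, with

$$\|q_{nk}-(\bar z,x_{1/n}(\omega))\|\le1/n,\qquad|\rho(q_{nk})-(1-1/n)r|\le1/n.$$

The $X^*$-components of $p^*_{nk}$ have norm at most $2$. If $\dim Z<\infty$, we may assume that the $Z^*$-components lie within distance $1$ of that of $p^*$. If $\rho$ is Lipschitz around $(\bar z,\bar x)$, they are uniformly bounded for large $n$.

The weak\* topology is metrizable on bounded countable subsets of the dual of a separable or reflexive space. In the reflexive case this follows by passing to the closed linear span of the subset. We can therefore choose $k(n)$ with $p^*_{nk(n)}\xrightarrow{w^*}p^*$, which gives $p^*\in\partial\rho(\bar z,\bar x)$. The equalities now follow from Theorem 3.4. ■

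Condition (W) is automatic when $\dim X<\infty$. Thus (3.6) holds for every closed-graph mapping between finite-dimensional spaces. Even there, the intersection over $t$ is needed.

**Example 3.6.** (One intermediate point does not give equality). Let $X=\mathbb R^2$ with the $\ell_1$-norm, and let $0<t<1$. There is a finite set $\Omega$ with $\omega\in\Pi(0;\Omega)$ such that $J(-\omega)\cap\partial d(t\omega;\Omega)\cap N(t\omega;\Omega_{1-t})$ is not contained in $\partial d(0;\Omega)$.

*Proof.* Take $0<a<t$, $\omega=(1,0)$ and $\Omega=\{\omega,(a,1-a),(a,a-1)\}$. Near the origin $d(\xi;\Omega)=1-\xi_1-|\xi_2|$, so $\partial d(0;\Omega)=\{(-1,\pm1)\}$. Near $t\omega$ we have $d(\cdot;\Omega)=\|\cdot-\omega\|$. Hence $(-1,0)$ belongs to all three sets in the statement. ■

## 4. Necessity of the Localizing Property

We now show that the condition on $x^*$ in Theorem 3.4(a) cannot be weakened, even for a fixed set with a unique projection. As in the classical counterexamples on nearest points (see [2]), we push a noncompact sequence just outside the unit sphere. Here the set must also produce a prescribed subgradient at the origin and exclude it at the intermediate points. The next lemma takes care of the second requirement.

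**Lemma 4.1.** (Test sets). *Let $v\in S$, $y^*\in J(v)$, $\langle y^*,h\rangle>0$ and $K:=[v,v+h]$. Let $W$ be a set such that $\Omega:=K\cup W$ is closed and*

$$\|w\|>1\ \text{ for all }w\in W,\qquad d(tv;W)>1-t\ \text{ for all }t\in(0,1]. \tag{4.1}$$

*Then $d(0;\Omega)=1$, $\Pi(0;\Omega)=\{v\}$, and the following assertions hold.*

(i) *If $\langle x^*,h\rangle<0$, then $-x^*\notin\partial d(tv;\Omega)\cup N(tv;\Omega_{1-t})$ for $0<t\le1$.*

(ii) *If $x^*\notin J(v)$, then $-x^*\notin\partial d(tv;\Omega)$ for $0<t<1$.*

*Proof.* The first claims follow from (4.1) and $\|v+sh\|\ge1+s\langle y^*,h\rangle$. Since $d(tv;K)=1-t<d(tv;W)$, the function $d(\cdot;\Omega)$ agrees near $tv$ with the convex function $d(\cdot;K)$. The subgradients and normals in question are therefore those of convex analysis for $d(\cdot;K)$ and $K_{1-t}$.

Each of them is nonpositive at $h$, because $d(tv+h;K)\le1-t$. This gives (i). If $t<1$, the subgradient inequality between $tv$ and $v$ shows that each subgradient has value at most $-1$ at $v$. Its norm is at most one, which gives (ii). ■

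For $W=\{w_k\}$, condition (4.1) holds whenever

$$\|w_k\|>1\ \text{ for all }k,\qquad\liminf_k\|w_k-tv\|>1-t\ \text{ for all }t\in(0,1]. \tag{4.2}$$

Indeed, each individual term satisfies $\|w_k-tv\|\ge\|w_k\|-t>1-t$.

**Theorem 4.2.** (Failure of the estimates at nonlocalizing functionals). *Let $x^*\in\mathbb B^*$ be not localizing. Then there is a closed set $\Omega$ with $d(0;\Omega)=1$ and $\Pi(0;\Omega)=\{\omega\}$ such that*

$$x^*\in\partial d(0;\Omega),\qquad x^*\notin\partial d(t\omega;\Omega)\quad\text{for }0<t<1.$$

*If $x^*\ne0$, then in addition $x^*\notin\partial d(t\omega;\Omega)\cup N(t\omega;\Omega_{1-t})$ for $0<t\le1$. There is also a closed set $W$ with $d(0;W)=1$, $x^*\in\partial d(0;W)$ and $\Pi(0;W)=\emptyset$.*

*Proof.* We construct such sets for $-x^*$ and then reflect them through the origin. Take sequences as in (2.1) such that $\{u_k\}$ has no convergent subsequence. By (F4), assume that $x_k^*\in J(u_k)$.

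Choose $v\in S$ with $\langle x^*,v\rangle\le0$, the inequality being strict if $x^*\neq0$. Fix $y^*\in J(v)$ and put $h:=v$, so that $K=[v,2v]$. By Lemma 4.1, it suffices to find a closed set $W$ satisfying (4.1) and $d(0;W)=1$, such that $-x^*$ is a limiting subgradient at $0$ of both $d(\cdot;W)$ and $d(\cdot;K\cup W)$. After passing to a subsequence, one of two cases occurs.

*Case 1: $\|x_k^*-x^*\|\to0$.* Then $\|x^*\|=1$ and $\alpha_k:=\langle x^*,u_k\rangle\to1$. We may assume that $\alpha_k>0$. Put $\beta:=-\langle x^*,v\rangle\in(0,1]$ and

$$W:=\Big\{-sv+\frac{1+1/k-s\beta}{\alpha_k}\,u_k\ \Big|\ k\in\mathbb N,\ 0\le s\le\tfrac12\Big\}.$$

The coefficients of $u_k$ are bounded and at least $1/2$. Since $\{u_k\}$ has no convergent subsequence, $W$ is closed.

On the $k$th segment of $W$, the functional $x^*$ equals $1+1/k$. Hence $\|w\|>1$ on $W$, and $d(x;W)\ge1-\langle x^*,x\rangle$ for all $x$. This gives (4.1).

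Letting $k\to\infty$ shows that equality holds in the last inequality at $x=-sv$ for $0\le s\le1/2$. Thus $d(0;W)=1$ and $-x^*\in\widehat\partial d(-sv;W)$. For $s>0$ we have $d(-sv;K)=1+s>d(-sv;W)$, so the two distance functions agree near $-sv$. It remains to let $s\downarrow0$.

*Case 2: $\|x_k^*-x^*\|\ge c>0$ for all $k$.* We claim that, for every finite-dimensional subspace $G\subset X^*$ containing $x^*$,

$$\liminf_kd(x_k^*;G)\ge c/2. \tag{4.3}$$

Otherwise, along a subsequence, $\|x_k^*-x^*-g_k\|\le\theta<c/2$ with $g_k\in G$ and $g_k\to g$. Weak\* lower semicontinuity of the norm gives $\|g\|\le\theta$. Then $\limsup\|x_k^*-x^*\|\le2\theta<c$ along this subsequence, a contradiction.

We next select a subsequence, which we relabel, and vectors $h_k$ such that

$$\|h_k\|\le3/c,\quad\langle x_k^*,h_k\rangle=1,\quad\langle x^*,h_k\rangle=\langle y^*,h_k\rangle=0,\quad|\langle x_j^*,h_k\rangle|\le\tfrac14\ \ (j\ne k). \tag{4.4}$$

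At step $k$, let $G$ be the span of $x^*,y^*,x_1^*,\dots,x_{k-1}^*$. By (4.3) and weak\* convergence, we can choose $x_k^*$ with $d(x_k^*;G)>c/3$ and $|\langle x_k^*,h_j\rangle|\le1/4$ for $j<k$. The number $d(x_k^*;G)$ is the norm of $x_k^*$ on the annihilator of $G$ in $X$. Hence this annihilator contains $h_k$ with $\langle x_k^*,h_k\rangle=1$ and $\|h_k\|\le3/c$. This proves (4.4).

Now put

$$x_k:=\frac{h_k}{k},\qquad w_k:=x_k+\Big(1-\frac1{2k}\Big)u_k,\qquad W:=\{w_k\mid k\in\mathbb N\}.$$

Since $w_k-u_k\to0$, the set $W$ is closed and $\|w_k\|\to1$. Furthermore, $\langle x_k^*,w_k\rangle=1+1/(2k)$. Thus $\|w_k\|>1$ and $\liminf\|w_k-tv\|\ge1-t\langle x^*,v\rangle\ge1$, so (4.2) holds.

Testing with $x_j^*$ and with $y^*$ gives

$$\|w_j-x_k\|\ge1-\frac1{4k}\quad(j\ne k),\qquad d(x_k;K)\ge1,$$

whereas $\|w_k-x_k\|=1-1/(2k)$. Both distance functions therefore equal $\|\cdot-w_k\|$ near $x_k$. Since $x_k^*\in J(w_k-x_k)$, they have the Fréchet subgradient $-x_k^*$ at $x_k$. Letting $k\to\infty$ completes the proof. ■

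Combining Theorems 3.4 and 4.2 with Proposition 2.2 gives the following characterizations.

**Corollary 4.3.** (Validity of the estimates for all closed sets). *Fix $t\in(0,1)$, and let $\Omega\subset X$ range over all nonempty closed sets and $\bar x$ over all points outside $\Omega$.*

(i) *A given $x^*\in\mathbb B^*$ belongs to the right side of* (1.3) *whenever it belongs to $\partial d(\bar x;\Omega)$ if and only if it is localizing.*

(ii) *Estimate* (1.3) *always holds for the subgradients of norm one if and only if $X$ is reflexive and CLUR.*

(iii) *Estimate* (1.3) *always holds for all subgradients if and only if $\dim X<\infty$.*

*Assertions* (ii) *and* (iii) *remain true for $t=1$, and for* (1.4) *with any $t\in(0,1]$.*

## 5. Intermediate Estimates for Weakly Closed Sets and Mappings

By Corollary 4.3(iii), an estimate for all subgradients in infinite dimensions requires some restriction on the set. We call $F$ *weakly closed* if $z_k\to z$, $w_k\xrightarrow{w}w$ and $w_k\in F(z_k)$ imply $w\in F(z)$. For a fixed set this means weak sequential closedness.

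It is known that weakly closed sets in reflexive Kadec spaces give well-posed problems; see [13, 15]. To find the exact conditions, define for $u\in S$

$$A(u):=\Big\{x^*\in\mathbb B^*\ \Big|\ \text{(2.1) holds for some sequences with }u_k\xrightarrow{w}u\text{ and }\inf_k\|u_k-u\|>0\Big\}.$$

Taking constant sequences $x_k^*\in J(u)$ shows that

$$A(u)\ne\emptyset\ \Longrightarrow\ J(u)\subset A(u). \tag{5.1}$$

It also shows that $X$ is Kadec exactly when all the sets $A(u)$ are empty. We first normalize the sequences in this definition.

**Lemma 5.1.** (Sequences separated from intermediate points). *For $x^*\in A(u)$, the defining sequences can be chosen so that $x_k^*\in J(u_k)$ and*

$$\liminf_k\|u_k-tu\|>1-t\quad\text{for all }t\in(0,1]. \tag{5.2}$$

*Proof.* The functions $s\mapsto\|u+s(u_k-u)\|$ are uniformly Lipschitz. Along a subsequence they converge pointwise on $[0,\infty)$ to a convex function $\phi$. We have $\phi(0)=\phi(1)=1$ and $\phi(s)\to\infty$ as $s\to\infty$. Weak lower semicontinuity of the norm gives $\phi\ge1$. Hence $\{\phi=1\}=[0,s_0]$ with $1\le s_0<\infty$.

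Let $\tilde u_k$ be the normalization of $u+s_0(u_k-u)$. Then $\tilde u_k\xrightarrow{w}u$, $\liminf\|\tilde u_k-u\|>0$, and

$$\|\tilde u_k-tu\|\to(1-t)\,\phi\Big(\frac{s_0}{1-t}\Big)>1-t\quad\text{for }0<t<1.$$

If $s_0=1$, keep the functionals $x_k^*$. If $s_0>1$, then

$$1\ge\lim_k\langle x_k^*,u+s_0(u_k-u)\rangle=s_0-(s_0-1)\langle x^*,u\rangle.$$

So $x^*\in J(u)$, and we may use the constant sequence $x^*$ with $\tilde u_k$. Finally apply (F4) and discard finitely many terms. ■

**Lemma 5.2.** (Weakly compact test sets). *Let $x^*\in A(u)$, $y^*\in J(u)$, $x^*\ne y^*$ and $\langle y^*,h\rangle>0$. Then there is a set $W$ satisfying* (4.1) *with $v=u$, such that $\Omega:=[u,u+h]\cup W$ is weakly compact and $-x^*\in\partial d(0;\Omega)$.*

*Proof.* Take the sequences of Lemma 5.1 and put $K:=[u,u+h]$. Choose $e\in X$ with $\langle x^*-y^*,e\rangle>2$. Consider only $k$ so large that $\langle x_k^*-y^*,e\rangle>2$ and the number $\sigma_k$ below is positive:

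$$x_k:=\frac ek,\qquad\sigma_k:=1+\frac{1-\langle x_k^*,e\rangle}{k},\qquad w_k:=x_k+\sigma_ku_k.$$

Then $\|w_k\|\ge\langle x_k^*,w_k\rangle=1+1/k$ and $w_k-u_k\to0$. Hence (4.2) holds and $w_k\xrightarrow{w}u$. Moreover,

$$d(x_k;K)\ge1-\langle y^*,e\rangle/k>\sigma_k+1/k.$$

For fixed $k$, we have

$$\liminf_j\|w_j-x_k\|\ge\|u-x_k\|>\sigma_k+1/k.$$

For fixed $j$, we have

$$\lim_k\big(\|w_j-x_k\|-\sigma_k-1/k\big)=\|w_j\|-1>0.$$

We can therefore choose inductively an infinite set $I$ of indices such that $\|w_j-x_k\|>\sigma_k+1/k$ for all distinct $j,k\in I$.

Put $W:=\{w_k\mid k\in I\}$. Then $\Omega$ is weakly compact. For $k\in I$, the function $d(\cdot;\Omega)$ equals $\|\cdot-w_k\|$ near $x_k$, because $\|w_k-x_k\|=\sigma_k$. Thus $-x_k^*\in\widehat\partial d(x_k;\Omega)$, and the conclusion follows in the limit. ■

In the next theorem the estimates are required at all points with $0<r<\infty$. Every counterexample in the proof has a unique projection, so assuming $\Pi\ne\emptyset$ would not change the statements.

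**Theorem 5.3.** (Validity of the estimates for weakly closed data). *Fix $t\in(0,1]$.*

(i) *Estimate* (1.3) *holds for all weakly closed mappings from Banach spaces into $X$ if and only if $X$ is reflexive and Kadec. The same is true of* (1.4).

(ii) *If $t<1$, estimate* (1.3) *holds for all weakly closed sets in $X$ if and only if $X$ is reflexive and each $A(u)$, $u\in S$, has at most one element. In this case the exact formula* (3.6) *holds for all such sets.*

(iii) *Estimate* (1.4) *holds for all weakly closed sets in $X$ if and only if $X$ is reflexive and each $A(u)$, $u\in S$, lies in a ray issuing from the origin. The same is true of* (1.3) *with $t=1$.*

*Proof. Sufficiency in* (i). Let $(z_k,x_k)$ be as in (W). Reflexivity and weak closedness give $w_k\in\Pi(x_k;F(z_k))$ for large $k$. A subsequence converges weakly to some $\omega\in F(\bar z)$, and

$$r\le\|\bar x-\omega\|\le\lim\|\bar x-w_k\|=r.$$

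By the Kadec property it converges in norm. Thus (W) holds, and Theorem 3.4(c) applies.

*Sufficiency in* (ii) *and* (iii). Let $x^*\in\partial d(\bar x;\Omega)$, and take the sequences of Proposition 3.3. As above, we may assume that $w_k\xrightarrow{w}\omega\in\Pi$. Then $u_k\xrightarrow{w}u:=(\bar x-\omega)/r\in S$.

If a subsequence of $\{w_k\}$ converges in norm, then $x^*\in\Lambda(\omega)$, and we are done. Otherwise $x^*\in A(u)$. By (5.1), either hypothesis forces $J(u)$ to be a singleton $\{j\}$. We then have $x^*=j$ in (ii), and $x^*=\lambda j$ with $\lambda\in[0,1]$ in (iii).

For every $\tau\in(0,1]$, the point $x_\tau(\omega)$ minimizes both

$$d(\cdot;\Omega)+\|\cdot-\bar x\|\qquad\text{and}\qquad\iota_{\Omega_{(1-\tau)r}}+\|\cdot-\bar x\|,$$

the minimal values being $r$ and $\tau r$. The subdifferential of $\|\cdot-\bar x\|$ at $x_\tau(\omega)$ is $\{-j\}$. Hence (F3) gives $j\in\Lambda(\omega)$. Together with Theorem 3.5, this settles (ii). It also settles (1.4) in (iii), because normals form a cone.

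Finally, $\omega$ minimizes $d(\cdot;\Omega)+\lambda\|\cdot-\bar x\|$, with value $\lambda r$. By (F3), $\lambda j\in\partial d(\omega;\Omega)$. This settles (1.3) with $t=1$.

*Necessity of reflexivity.* If $X$ is not reflexive, take $x^*\in S^*$ that does not attain its norm, and $v\in S$ with $\langle x^*,v\rangle<0$. The half-space $W:=\{x\mid\langle x^*,x\rangle\ge1\}$ satisfies (4.1), and $\Omega:=[v,2v]\cup W$ is weakly closed.

For small $s>0$ we have $d(\cdot;\Omega)=1-\langle x^*,\cdot\rangle$ near $-sv$. Hence $-x^*\in\partial d(0;\Omega)$. By Lemma 4.1(i), both estimates fail for every $t$.

*Necessity in* (ii) *and* (iii). Suppose that $A(u)$ has at least two elements. By (5.1), we can choose $y^*\in J(u)$ and $x^*\in A(u)\setminus\{y^*\}$. If $A(u)$ lies in no ray, we can also require $x^*\notin\mathbb R_+y^*$.

If $x^*\notin\mathbb R_+y^*$, choose $h$ with $\langle y^*,h\rangle>0>\langle x^*,h\rangle$. Lemmas 5.2 and 4.1(i) give a weakly compact set for which both estimates fail for every $t$.

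Otherwise $x^*=\lambda y^*$ with $0\le\lambda<1$, so that $x^*\notin J(u)$. Lemmas 5.2 and 4.1(ii), with $h=u$, show that (1.3) fails for every $t<1$.

*Necessity of the Kadec property in* (i). Suppose that $x^*\in A(u)$ for some $u$, and take the sequences of Lemma 5.1. Put $Z:=\mathbb R$, $\delta_k:=4^{-k}$, and

$$a_k(z):=1+\min\{\delta_k,\ |z-4\delta_k|-\delta_k\},\qquad F(z):=\{u\}\cup\{a_k(z)u_k\mid k\in\mathbb N\}.$$

The functions $a_k$ are $1$-Lipschitz and converge uniformly to $1$, while $u_k\xrightarrow{w}u$. Hence $F$ is weakly closed and $\rho$ is Lipschitz. Each $a_k$ equals $1+\delta_k$ outside $(2\delta_k,6\delta_k)$, and these intervals are pairwise disjoint. In particular, $\rho(0,0)=1$ and $\Pi(0;F(0))=\{u\}$.

At $z=4\delta_k$, the point $a_k(z)u_k$ has norm $1-\delta_k$, and all other points of $F(z)$ have norm at least one. Near $(4\delta_k,0)$ we therefore have

$$\rho(z,x)=\|a_k(z)u_k-x\|\ge1-\delta_k+(z-4\delta_k)-\langle x_k^*,x\rangle,$$

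with equality at $(4\delta_k,0)$. Thus $(1,-x_k^*)\in\widehat\partial\rho(4\delta_k,0)$, and so $(1,-x^*)\in\partial\rho(0,0)$.

On the other hand, (5.2) shows that $\{a_k(0)u_k\}$ satisfies (4.2) with $v=u$. Since the $a_k$ are $1$-Lipschitz, $\rho(z,x)=\|x-u\|$ near $(0,tu)$. All elements of the right sides of (1.3) and (1.4) therefore have $z^*=0$, and both estimates fail. ■

**Corollary 5.4.** (Exact formula in uniformly smooth spaces). *If $X$ is uniformly smooth, then* (3.6), *and hence* (1.3) *and* (1.4), *hold for every weakly closed set.*

*Proof.* The space $X$ is reflexive and $X^*$ is uniformly convex. Let $x^*\in A(u)$ and $j\in J(u)$. For the defining sequences, $\|x_k^*+j\|\ge\langle x_k^*+j,u_k\rangle\to2$. Hence $x_k^*\to j$ and $x^*=j$, so Theorem 5.3(ii) applies. ■

The next two examples show that the three classes in Theorem 5.3 are distinct and do not exhaust the reflexive spaces. In both examples $X=\mathbb R\times\ell_2$ with an equivalent norm, and $\{e_k\}$ is the usual basis of $\ell_2$.

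**Example 5.5.** (Exact formula without well-posedness). There is a uniformly smooth space that is not Kadec and contains a weakly compact set for which (W) fails at the origin, although (3.6) holds.

*Proof.* Let $\mathbb B$ be the sum of the Hilbert unit ball of $X$ and the unit ball of $\{0\}\times\ell_2$. The dual norm is $(a^2+\|f\|_2^2)^{1/2}+\|f\|_2$. It is the sum of a Hilbert norm and a continuous seminorm, and hence is uniformly convex. Put $\theta_k:=1/k$ and

$$w_0:=(1,0),\qquad w_k:=(\cos\theta_k,(1+\sin\theta_k)e_k),$$

$$j_0:=(1,0),\qquad j_k:=\frac{(\cos\theta_k,\sin\theta_k\,e_k)}{1+\sin\theta_k}.$$

Then $w_i\in S$ and $j_i\in J(w_i)$ for all $i\ge0$. Also $\langle j_i,w_k\rangle\le\cos\theta_k$ for $k\ge1$ and $i\ne k$. The sequence $\{w_k\}$ converges weakly to $w_0$ and has no norm convergent subsequence. So $X$ is not Kadec, and $\Omega:=\{w_i\mid i\ge0\}$ is weakly compact.

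For $k\ge2$, the point $x_k:=w_k/k$ is at distance $1-1/k$ from $w_k$, and at distance at least $1-(\cos\theta_k)/k$ from the rest of $\Omega$. Thus $\Pi(x_k;\Omega)=\{w_k\}$ and $\widehat\partial d(x_k;\Omega)\ne\emptyset$, so (W) fails. Formula (3.6) holds by Corollary 5.4. ■

**Example 5.6.** (Normal estimates without subgradient estimates). There is a reflexive space that satisfies the condition in Theorem 5.3(iii) but not the one in (ii). There is also a reflexive space that satisfies neither.

*Proof.* Define $T\colon\ell_2\to\ell_2$ by $Te_k:=e_k/k$. Let the dual norm be

$$\|(a,f)\|:=\big(P(a,f)^2+\|Tf\|_2^2\big)^{1/2},\qquad P(a,f):=|a|+\|f\|_2.$$

Take $x^*=(b,g)\in A(u)$ with defining functionals $x_k^*=(a_k,f_k)$, and take $j=(a,f)\in J(u)$. As in Corollary 5.4, $\|x_k^*+j\|\to2$. The quantity $4-\|x_k^*+j\|^2$ is the sum of the three nonnegative terms

$$\big(P(x_k^*)-P(j)\big)^2,\qquad\big(P(x_k^*)+P(j)\big)^2-P(x_k^*+j)^2,\qquad\|T(f_k-f)\|_2^2,$$

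so each of them tends to zero. The third term gives $g=f$. The second gives $ab\ge0$ and $\|f_k\|_2\|f\|_2-\langle f_k,f\rangle\to0$.

If $f=0$, then $x^*\in\mathbb R_+j$. If $f\ne0$, then $\|f_k\|_2\to\|f\|_2$. The first term then gives $|b|=|a|$, so $x^*=j$. Thus each $A(u)$ lies in a ray.

For $u=(1,0)$, the sequences $u_k=(1,e_k)$ and $x_k^*=(1+k^{-2})^{-1/2}(0,e_k)$ show that $0\in A(u)$. Since also $(1,0)\in A(u)$, the condition in (ii) fails.

For the second claim, give $X$ the norm $\max\{|a|,\|f\|_2\}$ and put $u=(1,e_1/\sqrt2)$. The sequences $u_k=(1,(e_1+e_k)/\sqrt2)$ and $x_k^*=(0,(e_1+e_k)/\sqrt2)$, $k\ge2$, show that $(0,e_1/\sqrt2)\in A(u)$. Since $(1,0)\in A(u)$ as well, $A(u)$ lies in no ray. ■

## 6. Some Applications

The first application extends the existence assertion of [14, Theorem 6.1] from Hilbert spaces to the largest possible class of range spaces. It needs neither the Asplund property of $Z$ nor lower semicontinuity of $\rho$. For fixed sets it is a subdifferential counterpart of the existence criteria in terms of directional derivatives due to Fitzpatrick [6], Li and Ni [10], and Ni [17]. The role of the CLUR property in those criteria was identified in [10].

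**Theorem 6.1.** (Nonemptiness of projections via limiting subgradients). *The following properties of $X$ are equivalent.*

(a) *$X$ is reflexive and CLUR.*

(b) *For every closed-graph mapping from a Banach space into $X$ and every point with $0<r<\infty$, the relation $\partial\rho(\bar z,\bar x)\cap(Z^*\times S^*)\ne\emptyset$ implies $\Pi\ne\emptyset$.*

(c) *For every nonempty closed set $\Omega\subset X$ and every $\bar x\notin\Omega$, the relation $\partial d(\bar x;\Omega)\cap S^*\ne\emptyset$ implies $\Pi(\bar x;\Omega)\ne\emptyset$.*

*Proof.* Theorem 3.4(b) gives (a)$\Rightarrow$(b), and (c) is a special case of (b). If (a) fails, Proposition 2.2(ii) gives a unit functional that is not localizing. The set $W$ of Theorem 4.2 then violates (c). ■

The results of Sections 4 and 5 concern whole classes of sets. The last theorem gives a necessary and sufficient condition for a given mapping at a given point.

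**Theorem 6.2.** (Exact range of the intermediate estimate). *Let $X$ be reflexive and CLUR, let $\rho$ be l.s.c. at $(\bar z,\bar x)$, and let $0<t<1$. A subgradient $(z^*,x^*)\in\partial\rho(\bar z,\bar x)$ belongs to the right side of* (1.3) *if and only if $\|x^*\|=1$. In particular,* (1.3) *holds if and only if $\partial\rho(\bar z,\bar x)\subset Z^*\times S^*$.*

*Proof.* The "if" part is Theorem 3.4(b). Conversely, let $(z^*,x^*)\in\partial\rho(\bar z,y)$, where $y=x_t(\omega)$ and $\omega\in\Pi$. Apply Proposition 3.3 at $(\bar z,y)$. It gives $z_k\to\bar z$ and $w_k\in F(z_k)$ such that $\|y-w_k\|\to(1-t)r$ and (2.1) holds for $u_k:=(y-w_k)/\|y-w_k\|$.

With $u:=(\bar x-\omega)/r$ we have

$$\bar x-w_k=tr\,u+\|y-w_k\|\,u_k,\qquad\liminf_k\|\bar x-w_k\|\ge\liminf_k\rho(z_k,\bar x)\ge r.$$

Hence $\|tu+(1-t)u_k\|\to1$. Norming functionals of these vectors have values tending to one at both $u$ and $u_k$, so $\|u+u_k\|\to2$. By the CLUR property, a subsequence of $\{u_k\}$ converges to some $u'\in S$. Then (2.1) gives $\langle x^*,u'\rangle=1$, and therefore $\|x^*\|=1$. ■
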